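# Acceleration under One-Point Convexity: The Optimal Complexity of the Variational Measure in Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantity $\mathbb E\langle\nabla f(x),x-y\rangle$ has been used to measure the progress of scaled conjugate gradient and adaptive methods on nonconvex losses. Its oracle complexity is determined here up to absolute constants. Without any convexity, it can be brought below $\epsilon$ with $O(\epsilon^{-5/6}+\sigma^2\epsilon^{-2})$ stochastic gradients if the Hessian is Lipschitz, and with $O(\epsilon^{-3/4}+\sigma^2\epsilon^{-2})$ if the third derivative is Lipschitz. Both bounds are optimal, and further smoothness does not improve the exponents. As a consequence, one-point strongly convex functions admit acceleration: the deterministic cost of halving the distance to the minimizer falls from $\Theta(\kappa)$ to $\Theta(\kappa^{5/6})$ and $\Theta(\kappa^{3/4})$. Under the Minty condition, the deterministic cost of finding an $\epsilon$-stationary point is shown to be $\Theta(\epsilon^{-5/4})$ and $\Theta(\epsilon^{-1})$, whereas the optimal exponents for general nonconvex functions are $7/4$ and $5/3$.

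## 1 Introduction

Gradient methods for nonconvex losses are usually judged by the norm of the gradient. Sato, Izumi, and Iiduka (2024) judge their scaled conjugate gradient (SCG) method, which contains AMSGrad as a special case, by the variational measure

$$\frac1N\sum_{k=1}^N\mathbb E\langle\nabla f(x_k),x_k-y\rangle. \tag{1}$$

They bound it by $O(1/\sqrt N)$ for each fixed $y$, assuming bounded iterates but no Lipschitz condition on $\nabla f$. In the terminology of Zhang et al. (2025), making (1) small for all $y$ means solving an expected variational inequality.

If $\nabla f$ is Lipschitz, the extragradient method brings (1) below $\epsilon$ with $O(\epsilon^{-1}+\sigma^2\epsilon^{-2})$ gradients of variance $\sigma^2$. Indeed, its analysis bounds (1) before using monotonicity (Nemirovski, 2004; Juditsky et al., 2011). We know of no better dimension-free bound for gradient methods on nonconvex functions, however smooth. Table 1 compares the earlier bounds with those proved here.

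**Table 1.** Numbers of gradient evaluations. The Lipschitz constants and the initial distance are fixed, and $\kappa$ is the condition number defined in Section 1.1.

| Goal | Source | Lipschitz $\nabla f$ only | Also Lipschitz $\nabla^2f$ | Also Lipschitz $\nabla^3f$ |
|---|---|---|---|---|
| Measure (1) at most $\epsilon$ (add $\sigma^2\epsilon^{-2}$) | Extragradient | $O(\epsilon^{-1})$ | $O(\epsilon^{-1})$ | $O(\epsilon^{-1})$ |
| | Theorems 1, 2 | $\Theta(\epsilon^{-1})$ | $\Theta(\epsilon^{-5/6})$ | $\Theta(\epsilon^{-3/4})$ |
| Halve the distance, one-point strong convexity | Extragradient | $O(\kappa)$ | $O(\kappa)$ | $O(\kappa)$ |
| | Theorem 3 | $\Theta(\kappa)$ | $\Theta(\kappa^{5/6})$ | $\Theta(\kappa^{3/4})$ |
| $\epsilon$-stationary point, Minty condition | General nonconvex methods | $O(\epsilon^{-2})$ | $O(\epsilon^{-7/4})$ | $\tilde O(\epsilon^{-5/3})$ |
| | Theorem 4 | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-5/4})$ | $\Theta(\epsilon^{-1})$ |

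### 1.1 Motivation

A small value of (1) does not by itself give a stationary point. For $f(x)=-x^2/2$, the uniform distribution on $\{-1,1\}$ gives the value $-1$ for every $y$, although $|f'|=1$ at both points. The measure becomes informative when some $x^\star$ satisfies

$$\langle\nabla f(x),x-x^\star\rangle\ge\mu\|x-x^\star\|^2\qquad(x\in\mathbb R^d). \tag{2}$$

For $\mu=0$, this is the *Minty condition*, which holds at the minimizer of a convex, star-convex, or quasar-convex function. For $\mu>0$, it is *one-point strong convexity*, or the restricted secant inequality with a unique minimizer. Local versions of it appear in analyses of neural networks (Li and Yuan, 2017). We write $\kappa=L_1/\mu$, where $L_1$ is the Lipschitz constant of $\nabla f$.

Three questions motivate this paper. The first is how far convergence in the measure (1) can be accelerated, by any use of stochastic gradients. The second is whether (2) is enough for acceleration. Nesterov's argument uses lower bounds on $f(x^\star)$ obtained from tangent planes, and (2) does not assert such bounds. The third is how quickly a true stationary point can be found under the Minty condition.

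Algorithm 1 answers the first two questions. It acts on a rescaled problem with radius $\bar D$, specified in Appendix A.3.

> **Algorithm 1** (Accelerated method for the variational measure)
>
> Set $z_1=0$, $\lambda_0=512$, and $T=\lceil8\bar D^2\rceil$. For $t=1,\dots,T$:
>
> 1. Apply the local solver (Algorithm 2 in Appendix A.2) with center $z_t$ to obtain a distribution $\nu_t$.
> 2. Let $a_t=\mathbb E_{\nu_t}\langle\nabla f(x),x-z_t\rangle$ and $g_t=\mathbb E_{\nu_t}\nabla f(x)$. Compute unbiased estimates $\hat a_t,\hat g_t$, and then a fresh unbiased estimate $\tilde g_t$ of $g_t$, each with mean squared error at most $10^{-8}$.
> 3. Set $w_t=1/(1+\|\hat g_t\|)$ if $\hat a_t+\|\hat g_t\|\le\lambda_0+1$, and $w_t=0$ otherwise.
> 4. Let $z_{t+1}$ be the projection of $z_t-w_t\tilde g_t$ onto the ball of radius $\bar D$ about $0$.
>
> Output $\sum_tw_t\nu_t/\sum_tw_t$, or $\nu_1$ if all weights vanish.

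### 1.2 Contribution

The main step is to show that, on a ball where $f$ is close to a cubic polynomial along every line, the measure can be made small at Nesterov's rate (Theorem 6). This requires neither convexity nor a bound on $f(0)-\inf f$.

The reason is as follows. A momentum run either makes the measure small or decreases $f$ substantially. A large decrease that follows a small measure certifies negative curvature on average, and on a nearly cubic function such a decrease can be doubled by extrapolation. The doubling cannot continue indefinitely. It ends with a half-space that contains every possible $x^\star$ and excludes a ball about the current center. Algorithm 1 combines these local outcomes.

We also prove matching lower bounds for all three problems in Table 1. The bounds agree in every parameter, with no logarithmic factors.

### 1.3 Related work

Guille-Escuret et al. (2022) proved that gradient descent is optimal under the restricted secant inequality and an upper error bound. Wang and Wibisono (2023) remarked that acceleration under one-point convexity might therefore need a different regularity condition. Acceleration is impossible under the Polyak–Łojasiewicz inequality with a Lipschitz gradient (Yue et al., 2023). It is possible under quasar-convexity (Hinder et al., 2020), but (2) guarantees only a quasar-convexity constant of order $1/\kappa$, which yields no improvement.

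Under the Minty condition, extragradient finds an $\epsilon$-stationary point in $O(\epsilon^{-2})$ steps (Dang and Lan, 2015). The faster methods of Lin and Jordan (2025) evaluate higher derivatives, and that of Anagnostides et al. (2025) has a cost polynomial in the dimension. For general nonconvex functions, the exponents $7/4$ and $5/3$ are attained by gradient methods (Carmon et al., 2017; Li and Lin, 2023) and are optimal (Zhou, 2026). Our gain relies on the operator being a gradient, since the order $\epsilon^{-1}$ is optimal for bilinear saddle-point problems (Ouyang and Xu, 2021).

Several ingredients of the upper bounds are borrowed. Lemma 1 is a variant of the third-order negative-curvature step of Carmon et al. (2017). Lemma 2 combines accelerated extragradient (Chen et al., 2017) with the midpoint rule, used for nonconvex problems by Cutkosky et al. (2023). Lemma 3 follows Levin's work-investment strategy (see Goldreich, 2017), and Lemma 4 uses recursive regularization (Allen-Zhu, 2018; Lan et al., 2023). The outer loop is a separating-hyperplane iteration in the spirit of Solodov and Svaiter (1999).

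The lower bounds use the scalar potential and resisting oracle of Carmon et al. (2021), whose chain Hinder et al. (2020) adapted to quasar-convex functions. The idea of placing long quadratic chains between the nonlinear variables is due to Zhou (2026). The noisy oracle follows Arjevani et al. (2023).

Section 2 formulates the problem, Section 3 states the results, and Section 4 concludes. All proofs are in Appendix A.

## 2 Mathematical Preliminaries

### 2.1 Notation and definitions

Norms are Euclidean or the induced operator norms. The closed ball with center $z$ and radius $\rho$ is $B(z,\rho)$, and $B_\rho=B(0,\rho)$. The point mass at $x$ is $\delta_x$. The linearization error of $f$ is

$$\Gamma_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle.$$

In the theorems and proofs, the constants in $O$, $\Omega$, $\Theta$, and $\asymp$ are absolute unless stated otherwise.

### 2.2 Objective functions, oracles, and assumptions

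**Assumption 2.1.**

- **(A1)** The function $f:\mathbb R^d\to\mathbb R$ is $C^2$, and $\nabla^pf$ is $L_p$-Lipschitz for $p=1,2,3$. Here $L_1\in(0,\infty)$ and $L_2,L_3\in(0,\infty]$. An infinite value means that the corresponding condition is not imposed.
- **(A2)** A call at $x$ returns $G(x,\xi)$ for a fresh independent sample $\xi$, where $\mathbb EG(x,\xi)=\nabla f(x)$ and $\mathbb E\|G(x,\xi)-\nabla f(x)\|^2\le\sigma^2$.

The *exact oracle* returns $(f(x),\nabla f(x))$. Algorithms know the parameters and must work in every dimension. A point that is output counts as a query.

### 2.3 The variational problem

For a finitely supported probability distribution $\nu$, define

$$V_\rho(\nu)=\max_{y\in B_\rho}\mathbb E_\nu\langle\nabla f(x),x-y\rangle=\mathbb E_\nu\langle\nabla f(x),x\rangle+\rho\|\mathbb E_\nu\nabla f(x)\|. \tag{3}$$

**Problem 2.1.** Given $D,\epsilon>0$, find a distribution $\nu$ on the queried points with $V_D(\nu)\le\epsilon$.

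Thus the average in (1) may be weighted, and the bound must hold simultaneously for all $y\in B_D$. If (2) holds with $x^\star\in B_D$, Jensen's inequality gives

$$\mu\|\mathbb E_\nu x-x^\star\|^2\le V_D(\nu). \tag{4}$$

## 3 Complexity Analyses

### 3.1 Outline of the results

Define

$$\chi(\epsilon)=\min_{p\in\{1,2,3\}}\Big(\frac{L_pD^{p+1}}{\epsilon}\Big)^{1/(p+1)},\qquad N(\epsilon)=\sqrt{\frac{L_1D^2}{\epsilon}}\,\big(1+\chi(\epsilon)\big).$$

The complexity of Problem 2.1 is $N(\epsilon)+\sigma^2D^2/\epsilon^2$. The first factor of $N(\epsilon)$ is Nesterov's complexity for convex minimization, so $1+\chi(\epsilon)$ is the price of nonconvexity. The choices $p=1,2,3$ give the exponents $1$, $5/6$, and $3/4$.

### 3.2 Detailed results

**Theorem 1.** *Suppose that (A1) and (A2) hold and $0<\epsilon\le L_1D^2$. Algorithm 1 makes*

$$O\big(N(\epsilon)+\sigma^2D^2/\epsilon^2\big)$$

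*calls, all in $B_{2D}$, and solves Problem 2.1 with probability at least $3/4$. If $\sigma=0$, it is deterministic and always succeeds.*

**Theorem 2.** *Let $0<\epsilon\le L_1D^2$.*

*(i) A deterministic algorithm that uses the exact oracle and solves Problem 2.1 under (A1) needs $\Omega(N(\epsilon))$ calls in the worst case.*

*(ii) Let $\sigma>0$ and $R<\infty$. A randomized algorithm that queries only in $B_R$ and solves Problem 2.1 with probability at least $3/4$ under (A1) and (A2) needs $\Omega(N(\epsilon)+\sigma^2D^2/\epsilon^2)$ calls in the worst case.*

The next theorem answers the second question of Section 1.1.

**Theorem 3.** *Consider the functions satisfying (A1) and (2), with $0<\mu\le L_1$ and $\|x^\star\|\le D$. The deterministic exact-oracle complexity of finding $x$ with $\|x-x^\star\|\le D/2$ is*

$$\Theta\Big(\sqrt\kappa\,\Big[1+\min\Big\{\kappa^{1/2},\ (L_2D/\mu)^{1/3},\ (L_3D^2/\mu)^{1/4}\Big\}\Big]\Big).$$

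*For $0<\delta\le D/2$, the number of gradients needed to reach $\|x-x^\star\|\le\delta$ is*

$$O\Big(\sqrt\kappa\,\Big[\log(D/\delta)+\min\Big\{(L_2D/\mu)^{1/3},\ (L_3D^2/\mu)^{1/4}\Big\}\Big]\Big).$$

For stationary points, let $\psi(\epsilon)=\min_{p\in\{1,2,3\}}(L_pD^p/\epsilon)^{1/p}$.

**Theorem 4.** *Consider the functions satisfying (A1) and (2), with $\mu=0$ and $\|x^\star\|\le D$. For $0<\epsilon\le L_1D$, the deterministic exact-oracle complexity of finding $x$ with $\|\nabla f(x)\|\le\epsilon$ is*

$$\Theta\Big(\sqrt{L_1D/\epsilon}\,\big(1+\psi(\epsilon)\big)^{3/2}\Big).$$

The terms $p=2$ and $p=3$ give $D^2L_1^{1/2}L_2^{3/4}\epsilon^{-5/4}$ and $D^2(L_1L_3)^{1/2}\epsilon^{-1}$. Higher derivatives do not improve the exponents.

**Proposition 5.** *Fix $q\ge3$, $D$, and finite positive constants $L_1,\dots,L_q$. Require $\nabla^pf$ to be $L_p$-Lipschitz for all $p\le q$. As $\epsilon\to0$ or $\mu\to0$, the problems of Theorems 2, 3, and 4 still need $\Omega(\epsilon^{-3/4})$, $\Omega(\kappa^{3/4})$, and $\Omega(\epsilon^{-1})$ calls, respectively. The constants depend on $q$, $D$, and the $L_p$.*

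## 4 Conclusion

We determined the complexity of the variational measure and showed that it can be accelerated without convexity. This gives optimal gradient methods under one-point strong convexity and under the Minty condition. The acceleration requires more than a Lipschitz gradient, and it stops improving at the third derivative.

The results concern a new method and make no claim about the SCG iteration itself. The constants are large, and no numerical experiments were performed. The exact-oracle lower bounds cover deterministic algorithms, while randomized algorithms are covered at every positive noise level.

## Appendix A

Call a $C^2$ function $f$ **$L$-normalized**, where $L\ge1$, if $\nabla f$ is $L$-Lipschitz and, for every $x$ and unit vector $u$,

$$f(x+tu)=P(t)+r(t),\qquad r(0)=r'(0)=0,\qquad |r''(t)|\le1\ \text{ for }|t|\le20, \tag{5}$$

where $P$ is a polynomial of degree at most three. Then $|r'(t)|\le|t|$ and $|r(t)|\le t^2/2$ on $[-20,20]$. Since $|P''(\pm20)|\le L+1$, we also have $|P'''|\le L/10$.

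The property is preserved by translations and by $f\mapsto f(\theta\,\cdot)/\theta^2$ for $0<\theta\le1$. Adding a quadratic only increases $L$ by the norm of its Hessian.

If $f$ satisfies (A1) and $\ell,\alpha>0$ satisfy

$$200\min_{p\in\{1,2,3\}}L_p\ell^{p+1}\le\alpha, \tag{6}$$

then $f(\ell\,\cdot)/\alpha$ is $L$-normalized with $L=\max\{1,L_1\ell^2/\alpha\}$. To see this, take for $P$ the Taylor polynomial of the minimizing degree $p$. The noise level becomes $\sigma\ell/\alpha$.

Every batch below contains at least one sample. When $\sigma=0$, all subroutines are deterministic and their guarantees hold surely.

### A.1 Lemmas

**Lemma 1 (Extrapolation).** *Let $f$ be normalized and $y=x+su$, where $\|u\|=1$ and $0<s\le h\le20$. Then*

$$\frac{h+s}{2h}f(x+hu)+\frac{h-s}{2h}f(x-hu)\le f(y)+\Big(\frac{h^2}{s^2}-1\Big)\Gamma_f(y,x)+h^2, \tag{7}$$

$$\Big|f(y)-f(x)-\tfrac16\big\langle\nabla f(x)+4\nabla f(\tfrac{x+y}2)+\nabla f(y),\,y-x\big\rangle\Big|\le s^2. \tag{8}$$

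*Proof.* Without its last term, (7) is an equality for each of $1,t,t^2,t^3$, and hence for $P$. The contribution of $r$ to the difference of the two sides is

$$\frac{h+s}{2h}r(h)+\frac{h-s}{2h}r(-h)-\frac{h^2}{s^2}r(s)\le h^2.$$

For (8), Simpson's rule integrates $P'$ exactly. The contribution of $r$ is at most $s^2/2+(s/6)(2s+s)=s^2$. ∎

**Lemma 2 (Momentum run).** *Let $F$ be $L$-normalized, $X$ a ball of radius $\rho\le10$, $x_0\in X$, $\omega\ge\rho^2/100$, and $\pi\in(0,1)$. There is a procedure $\mathrm{Run}(F,X,x_0)$ that makes*

$$O\big(1+\rho\sqrt{L/\omega}+\sigma^2\rho^2/(\pi\omega^2)\big)$$

*calls in $X$. It returns the uniform distribution $\nu$ on a list of $O(1+\rho\sqrt{L/\omega})$ queried points, together with a point $x^+\in X$. With probability at least $1-\pi$,*

$$500\,\mathbb E_\nu\langle\nabla F(x),x-y\rangle\le F(x_0)-F(x^+)+\omega\qquad(y\in X), \tag{9}$$

$$F(x^+)-\omega\le F(x)\le F(x_0)+\omega\qquad(x\in\operatorname{supp}\nu). \tag{10}$$

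*Proof.* After translating and rescaling with $\theta=\rho/10$, we may assume $X=B_{10}$ and $\omega\ge1$. Replace $L$ by $\max\{L,\omega\}$. For large absolute constants $C_1\ge500$ and $C_2$, set

$$n=\lceil C_1\sqrt{L/\omega}\rceil,\qquad\beta=\frac{500}n,\qquad\tau=\frac{\beta}{1+\beta/2},\qquad\eta=\frac1{L\beta}.$$

Let $\hat G$ denote the average of $b=\max\{1,\lceil C_2\sigma^2/(\pi\omega^2n)\rceil\}$ fresh stochastic gradients, and let $\Pi$ be the projection onto $X$. Starting from $v_0=x_0$, compute for $0\le k<n$

$$\begin{aligned}
p_k&=x_k+\tfrac\tau2(v_k-x_k),& u_k&=\Pi\big(v_k-\eta\hat G(p_k)\big),\\
m_k&=x_k+\tfrac\tau2(u_k-x_k),& v_{k+1}&=\Pi\big(v_k-\eta\hat G(m_k)\big),\\
x_{k+1}&=x_k+\tau(u_k-x_k).
\end{aligned}$$

Return the uniform distribution on $m_0,\dots,m_{n-1}$ and $x^+=x_n$. All these points lie in $X$, and the cost $2nb$ is as claimed.

Let $\zeta_k$ and $\xi_k$ be the errors of $\hat G(p_k)$ and $\hat G(m_k)$. For $y\in X$, the two projections satisfy

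$$\begin{aligned}
2\eta\langle\hat G(m_k),v_{k+1}-y\rangle&\le\|v_k-y\|^2-\|v_{k+1}-y\|^2-\|v_{k+1}-v_k\|^2,\\
2\eta\langle\hat G(p_k),u_k-v_{k+1}\rangle&\le\|v_{k+1}-v_k\|^2-\|u_k-v_{k+1}\|^2-\|u_k-v_k\|^2.
\end{aligned}$$

Since $\eta\|\nabla F(m_k)-\nabla F(p_k)\|\le\|u_k-v_k\|/2$, we also have

$$2\eta\langle\hat G(m_k)-\hat G(p_k),u_k-v_{k+1}\rangle\le\|u_k-v_{k+1}\|^2+\tfrac34\|u_k-v_k\|^2+3\eta^2(\|\xi_k\|^2+\|\zeta_k\|^2).$$

The sum of these three inequalities bounds $2\eta\langle\hat G(m_k),u_k-y\rangle$.

The point $m_k$ is the midpoint of $x_k$ and $x_{k+1}$, and $x_{k+1}-x_k=\beta(u_k-m_k)$ has norm at most $20\beta$. Applying (5) at $m_k$ gives

$$F(x_{k+1})-F(x_k)=\beta\langle\nabla F(m_k),u_k-m_k\rangle+O(L\beta^3+\beta^2).$$

Consequently,

$$\begin{aligned}
\beta\langle\nabla F(m_k),m_k-y\rangle+F(x_{k+1})-F(x_k)\le{}&\frac{L\beta^2}2\big(\|v_k-y\|^2-\|v_{k+1}-y\|^2\big)+O(L\beta^3+\beta^2)\\
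&-\beta\langle\xi_k,u_k-y\rangle+\frac3{2L}\big(\|\xi_k\|^2+\|\zeta_k\|^2\big).
\end{aligned}\tag{11}$$

We sum (11) in two ways: over all $k$ with $y$ fixed, and over $i\le k<j$ with $y=m_k$. In the second case,

$$\sum_{k=i}^{j-1}\big(\|v_k-m_k\|^2-\|v_{k+1}-m_k\|^2\big)\le400+40\sum_{k=0}^{n-2}\|m_{k+1}-m_k\|=O(1).$$

In both cases, the first line on the right of (11) therefore contributes $O(L\beta^2+\beta)$. Choose $C_1$ so large that this contribution and $50L\beta^2$ are each at most $\omega/4$.

The partial sums of $\beta\xi_k$, $\beta\langle\xi_k,u_k\rangle$, and $\beta\langle\xi_k,u_k-m_k\rangle$ are martingales with second moments $O(\sigma^2/(nb))=O(\pi\omega^2/C_2)$. The squared errors in (11) have total expectation at most $3n\sigma^2/(Lb)=O(\pi\omega/C_2)$. For large $C_2$, Doob's and Markov's inequalities show that, with probability at least $1-\pi$, the second line contributes at most $\omega/4$ to all the sums simultaneously.

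The first summation now gives (9). The second gives $F(x_j)\le F(x_i)+\omega/2$ for $i\le j$. Since

$$\big|F(m_k)-\tfrac12(F(x_k)+F(x_{k+1}))\big|\le50L\beta^2,$$

we obtain (10). ∎

**Lemma 3 (Estimation and selection).** *Let $\omega>0$ and $\pi\in(0,1)$.*

*(i) Let $\nu$ be uniform on $n$ points of $B_{10}$. With $b$ calls at each point, both expectations on the right of (3) have unbiased estimates with mean squared error at most $100\sigma^2/(nb)$. Hence $O(n+\sigma^2/(\pi\omega^2))$ calls estimate $V_1(\nu)$ or $V_2(\nu)$ within $\omega$ with probability at least $1-\pi$.*

*(ii) Suppose that numbers $a_1,\dots,a_n$ with average $\bar a$ can each be sampled independently, without bias and with variance at most $s^2$. Then $O(n\log(2/\pi)+s^2/(\pi\omega^2))$ samples suffice to find, with probability at least $1-\pi$, an index with $a_i\ge\bar a-\omega$.*

*Proof.* Part (i) follows from independence and Chebyshev's inequality.

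For (ii), read all the numbers if $s=0$. Otherwise, let $t_j=6^j\omega/30$, and let $J\ge0$ be the least integer with $8^J\ge n$. Put $c_i=a_i-\bar a+\omega$.

For some $j\le J$, a fraction at least $8^{-j}$ of the indices satisfy $c_i\ge t_j$. If this failed, no index would satisfy $c_i\ge t_J$, and the average $\omega$ of the $c_i$ would be at most

$$t_0+\sum_{j<J}t_{j+1}8^{-j}\le25t_0<\omega.$$

At each level $j\le J$, draw $n_j=\lceil8^j\log(2/\pi)\rceil$ uniform indices. Estimate each drawn number by the median of three batch means, each of size

$$b_j=\big\lceil14s^2t_j^{-2}(2^jn_j/\pi)^{1/2}\big\rceil.$$

A median errs by more than $t_j/2$ with probability at most $3(4s^2/(b_jt_j^2))^2\le\pi2^{-j-2}/n_j$. Thus, with probability at least $1-\pi$, every median is accurate and some index drawn at some level $j$ has $c_i\ge t_j$.

Score each draw by its median minus $t_j/2$, and return the draw with the highest score. Every score is at most the corresponding $a_i$. The draw just identified scores at least $a_i-t_j\ge\bar a-\omega$, which proves correctness. The cost is

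$$3\sum_jn_jb_j=O\Big(n\log\frac2\pi+\frac{s^2}{\omega^2}\,\pi^{-1/2}\log^{3/2}\frac2\pi\sum_j\Big(\frac{32}{36}\Big)^j\Big),$$

which is within the stated bound. ∎

The next lemma is needed only for Theorem 4.

**Lemma 4 (A small gradient or a decrease).** *Let $f$ be $L$-normalized, $A=121\lambda_0$, and $C_*=1+1600A$. Given $c_0$, one can use $O(\sqrt L)$ exact calls to find $x\in B(c_0,5)$ such that $f(x)\le f(c_0)-A$ or $\|\nabla f(x)\|\le C_*$.*

*Proof.* The procedure stops whenever it sees a value at most $f(c_0)-A$. Assume that this never happens.

Let $x,y\in B(c_0,1)$ be distinct, with $f(y)\le f(c_0)+3$. To *probe* this pair means to evaluate $f$ at $x\pm4u$, where $u=(y-x)/s$ and $s=\|y-x\|\le2$. Then (7) gives $(16/s^2-1)\Gamma_f(y,x)\ge-A-19$. Since $16/s^2-1\ge12/s^2$,

$$\Gamma_f(y,x)\ge-A\|y-x\|^2. \tag{12}$$

This also holds trivially when $x=y$.

Set $\rho_i=4^{-i}$, $\omega_i=8^{-i}$, and $\gamma_i=200A\,2^i$. Let $I\ge0$ be the least integer with $L\rho_I\le1$. Starting from $f_{-1}=f$, define for $0\le i\le I$

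$$f_i=f_{i-1}+\gamma_i\|\cdot-c_i\|^2,\qquad X_i=B(c_i,\rho_i),\qquad(\nu_i,c_{i+1})=\mathrm{Run}(f_i,X_i,c_i),$$

where the run has tolerance $\omega_i$. By (10), $f_i(c_{i+1})\le f_{i-1}(c_i)+2\omega_i$. Therefore

$$f(c_{i+1})\le f_i(c_{i+1})\le f(c_0)+3. \tag{13}$$

Put $\Delta_i=f_{i-1}(c_i)-f_{i-1}(c_{i+1})$. We prove by induction that $\Delta_i\le48A\omega_i$ and that the balls are nested. Evaluating $f(c_1)$ ensures $\Delta_0<A$.

Suppose the claim holds up to $i$. Then

$$\gamma_i\|c_{i+1}-c_i\|^2\le\Delta_i+2\omega_i\le50A\omega_i.$$

Hence $\|c_{i+1}-c_i\|\le\rho_i/2$, so $B(c_{i+1},\rho_i/2)\subset X_i$.

Take any $y\in X_i$ with $f(y)\le f(c_0)+3$, and probe it against every support point of $\nu_i$. We have $\Gamma_{f_i}\ge\Gamma_f$ and $f_i(c_i)-f_i(c_{i+1})\le\Delta_i$. Thus (9), (10), and (12) give

$$\begin{aligned}
f_i(c_{i+1})-f_i(y)&\le\omega_i+\mathbb E_{\nu_i}\big[\langle\nabla f_i(x),x-y\rangle-\Gamma_{f_i}(y,x)\big]\\
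&\le\omega_i+\frac{\Delta_i+\omega_i}{500}+4A\rho_i^2\le6A\omega_i.
\end{aligned}\tag{14}$$

For $i<I$, use $y=c_{i+2}$, which is admissible by (13). This gives $\Delta_{i+1}\le48A\omega_{i+1}$ and completes the induction.

Let $c=c_{I+1}$ and $g=\nabla f_I(c)$. The gradient of $f_I$ has Lipschitz constant $L'\le L+800A\,2^I$, so $L'\rho_I\le1+800A$. If $\|g\|>L'\rho_I$, then $y=c-\rho_Ig/(2\|g\|)$ lies in $X_I$ and satisfies $f_I(y)\le f_I(c)-\rho_I\|g\|/4$. This point is admissible by (13), and (14) gives $\|g\|\le24A$. In either case,

$$\|\nabla f(c)\|\le1+800A+\sum_i2\gamma_i\rho_i\le C_*.$$

Each $\nu_i$ is probed against at most one point. Stage $i$ therefore costs $O(1+2^{-i/2}\sqrt L)$ calls, and the total is $O(\sqrt L)$. ∎

### A.2 The local theorem

Let $f$ be $L$-normalized, and translate the center to $0$. Put

$$\lambda_j=2^j\lambda_0,\qquad\omega_j=\lambda_j/8,\qquad\pi_j=2^{-j}/100.$$

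Let $J\ge0$ be the least integer with $\lambda_J\ge22L$. At level $j$, each run, estimate, and selection uses tolerance $\omega_j$ and failure probability $\pi_j$. The quantities $V_1$ and $V_2$ always refer to $f$.

> **Algorithm 2** (Local solver)
>
> 1. Compute an estimate $\hat g$ of $\nabla f(0)$ that is accurate to $L$ with probability at least $0.99$. If $\|\hat g\|\ge10L$, query $x=-2\hat g/\|\hat g\|$ and return $\delta_x$. Otherwise set $j=J$, $y=0$, and $\nu_J=\delta_0$.
> 2. If $j=0$, return $\nu_0$. Otherwise set $(\nu,y)\leftarrow\mathrm{Run}(f,B_2,y)$ and estimate $V_2(\nu)$. If the estimate is at most $3\omega_j$, store $\nu_{j-1}=\nu$, decrease $j$ by one, and repeat this step. If not, go to step 3.
> 3. If $j=J$, return $\delta_0$. Otherwise set $(\nu,y)\leftarrow\mathrm{Run}(f+\frac{\lambda_j}2\|\cdot\|^2,B_{10},y)$.
>    - **(a)** Suppose that $\nu$ has a support point $w\in B_2$. For each point $x$ in the list defining $\nu_j$, form three copies of $2w-x$ and one copy of $3x-2w$. Score each resulting point $v$ by the approximation (8) to $f(w)-f(v)$. Replace $y$ by the point selected by Lemma 3(ii).
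>    - **(b)** If there is no such $w$, estimate $V_1(\nu)$. Return $\nu$ if the estimate is below $-\omega_j$.
>
>    Increase $j$ by one and repeat step 3.

**Theorem 6.** *Algorithm 2 makes $O(\sqrt L+\sigma^2)$ calls in $B_{10}$ and returns a uniform distribution $\nu$ on $O(\sqrt L)$ queried points. With probability at least $0.9$, one of the following holds:*

- *it returns in step 2, and $V_1(\nu)\le\lambda_0$;*
- *it returns in step 1 or step 3(b), and $V_1(\nu)<0$.*

*Proof.* The points formed in step 3(a) lie in $B_{10}$ and within distance $12$ of $w$. Each score can therefore be sampled with three calls and variance $O(\sigma^2)$.

Each level uses at most four subroutines, and $\nu_j$ has $O(1+\sqrt{L/\lambda_j})$ points. Step 1 costs $O(1+\sigma^2)$. Since $J=O(1+\log L)$, the remaining cost is

$$O\Big(\sum_{j\le J}\Big[(j+1)\big(1+\sqrt{L/\lambda_j}\big)+2^{-j}\sigma^2\Big]\Big)=O(\sqrt L+\sigma^2).$$

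The total failure probability is at most $0.01+4\sum_j\pi_j<0.1$. Assume from now on that no subroutine fails.

*Step 1.* If the algorithm returns here, then $\|\nabla f(x)-\hat g\|\le3L$. Hence $V_1(\delta_x)\le-\|\hat g\|+9L<0$. Otherwise $\|\nabla f(0)\|\le11L$, and so

$$V_2(\delta_0)\le\lambda_J,\qquad\max_{B_{10}}f-\min_{B_{10}}f\le420L. \tag{15}$$

*Step 2.* Write $\bar f_j=\mathbb E_{\nu_j}f$. We claim that each entry to step 2 satisfies

$$y\in B_2,\qquad\operatorname{supp}\nu_j\subset B_2,\qquad V_2(\nu_j)\le\lambda_j,\qquad f(y)\le\bar f_j+\lambda_j. \tag{16}$$

This is true for $j=J$. Let $y^+$ be the end point of the run started at $y$.

If the test passes, then $V_2(\nu)\le4\omega_j=\lambda_{j-1}$, and (10) gives (16) at level $j-1$. It also gives

$$\bar f_{j-1}\le f(y)+\omega_j\le\bar f_j+3\lambda_{j-1}. \tag{17}$$

In particular, a return at level $0$ has $V_1(\nu_0)\le V_2(\nu_0)\le\lambda_0$.

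If the test fails, then $V_2(\nu)>\lambda_j/4$, and (9) gives $f(y^+)\le f(y)+\omega_j-125\lambda_j$. Step 3 therefore starts with

$$y\in B_{10},\qquad f(y)\le\bar f_j-120\lambda_j. \tag{18}$$

*Step 3.* Suppose that (18) holds with $j<J$. We show that the step either returns a distribution with $V_1<0$ or establishes (18) at level $j+1$. Let $F=f+\frac{\lambda_j}2\|\cdot\|^2$, so that $f\le F\le f+50\lambda_j$ on $B_{10}$. As before, $y$ and $y^+$ denote the start and end of the run.

In case (a), (10) gives $f(w)\le F(y)+\omega_j\le\bar f_j-69\lambda_j$. Since $w\in B_2$,

$$\mathbb E_{\nu_j}\Gamma_f(w,x)=f(w)-\bar f_j+\mathbb E_{\nu_j}\langle\nabla f(x),x-w\rangle\le-68\lambda_j.$$

Inequality (7) with $h=2\|w-x\|\le8$ gives

$$\tfrac34f(2w-x)+\tfrac14f(3x-2w)\le f(w)+3\Gamma_f(w,x)+64,$$

which is also true if $x=w$. The average of $f$ over the points formed in step 3(a) is thus at most $\bar f_j-273\lambda_j+64$. By (8), each exact score is within $144$ of the true difference. The selected point therefore has value at most

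$$\bar f_j-273\lambda_j+64+288+\omega_j\le\bar f_j-272\lambda_j.$$

In case (b), every support point has $\|x\|>2$, so $\langle x,x-v\rangle\ge2$ for all $v\in B_1$. By (9),

$$V_1(\nu)\le\frac{F(y)-F(y^+)+\omega_j}{500}-2\lambda_j.$$

If the algorithm returns, then $V_1(\nu)<0$. If it does not, then $V_1(\nu)\ge-\lambda_j/4$, and hence $F(y)-F(y^+)\ge874\lambda_j$. It follows that $f(y^+)\le f(y)-824\lambda_j\le\bar f_j-272\lambda_j$.

In both cases, (17) shows that the new point has value at most $\bar f_{j+1}-269\lambda_j\le\bar f_{j+1}-120\lambda_{j+1}$. This is (18) at level $j+1$.

Finally, (18) is impossible at level $J$, by (15) and $\lambda_J\ge22L$. The algorithm must therefore return in case (b) at an earlier level. ∎

### A.3 Proofs of the upper bounds

*Proof of Theorem 1.* Set

$$\alpha=\frac{\epsilon}{\lambda_0+2},\qquad\ell=\min\Big\{\frac D{10},\ \max_p\Big(\frac{\alpha}{200L_p}\Big)^{1/(p+1)}\Big\},\qquad\bar D=\frac D\ell.$$

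Then (6) holds, $\bar D\asymp1+\chi(\epsilon)$, and $L_1\ell^2/\alpha\ge1/200$. Run Algorithm 1 on $f(\ell\,\cdot)/\alpha$. By Theorem 6 and Lemma 3(i), its cost is

$$O\Big(\bar D^2\Big[\sqrt{L_1\ell^2/\epsilon}+\sigma^2\ell^2/\epsilon^2\Big]\Big)=O\big(N(\epsilon)+\sigma^2D^2/\epsilon^2\big).$$

In the original units, all queries have norm at most $D+10\ell\le2D$. It remains to prove $V_{\bar D}(\nu)\le\lambda_0+2$ in the rescaled units.

Call step $t$ accepted if $w_t>0$. Since $w_t\le1$ and $w_t(1+\|\hat g_t\|)=1$, an accepted step satisfies

$$w_ta_t\le(\lambda_0+2)w_t-1+|a_t-\hat a_t|,\qquad\tfrac12w_t^2\|\tilde g_t\|^2\le\tfrac34+\tfrac32\|\tilde g_t-\hat g_t\|^2.$$

For $y\in B_{\bar D}$, nonexpansiveness of the projection gives

$$w_t\langle\tilde g_t,z_t-y\rangle\le\tfrac12\|z_t-y\|^2-\tfrac12\|z_{t+1}-y\|^2+\tfrac12w_t^2\|\tilde g_t\|^2.$$

Let $T_+$ be the number of accepted steps and $W=\sum_tw_t$. We have $\mathbb E_{\nu_t}\langle\nabla f(x),x-y\rangle=a_t+\langle g_t,z_t-y\rangle$. Summing over $t$ and maximizing over $y$ yields

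$$W\big(V_{\bar D}(\nu)-\lambda_0-2\big)\le\frac{\bar D^2}2-\frac{T_+}4+Z, \tag{19}$$

where

$$Z=\sum_t\Big(|a_t-\hat a_t|+\tfrac32\|\tilde g_t-\hat g_t\|^2\Big)+\Big|\sum_tw_t\langle g_t-\tilde g_t,z_t\rangle\Big|+\bar D\Big\|\sum_tw_t(g_t-\tilde g_t)\Big\|.$$

Put $c=10^{-4}$. The last two sums are martingales, because $w_t$ is determined before $\tilde g_t$ is sampled. Hence

$$\mathbb EZ\le(c+6c^2)T+2c\bar D\sqrt T\le9cT.$$

By Theorem 6 and Markov's inequality, each step is accepted with probability at least $0.9-2c$. Two more applications of Markov's inequality give

$$\mathbb P(T_+<T/2)\le0.2+4c,\qquad\mathbb P(Z\ge T/16)\le144c.$$

These probabilities sum to less than $1/4$. Outside these events, $W>0$ and the right side of (19) is negative. If $\sigma=0$, then $T_+=T$ and $Z=0$. ∎

*Proof of the upper bounds in Theorem 3.* Apply Theorem 1 with $\epsilon=\mu D^2/4$. By (4), the mean of the output is within $D/2$ of $x^\star$, and $N(\mu D^2/4)$ has the stated order.

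Now restart from this mean with radius $D/2$, and repeat. The terms $(L_2D/\mu)^{1/3}$ and $(L_3D^2/\mu)^{1/4}$ decrease geometrically. Summing over $\lceil\log_2(D/\delta)\rceil$ rounds gives the second bound. ∎

*Proof of the upper bound in Theorem 4.* Rescale with

$$\ell=\min\Big\{D,\ \max_p\Big(\frac{\epsilon}{200C_*L_p}\Big)^{1/p}\Big\},\qquad\alpha=\frac{\epsilon\ell}{C_*}.$$

Then (6) holds, $D/\ell\asymp1+\psi(\epsilon)$, and $L\asymp L_1\ell/\epsilon$. In the rescaled units, we need a gradient of norm at most $C_*$.

Run Algorithm 2 with center $z$, initially $0$, and make one change. If step 2 reaches level $0$, apply Lemma 4 with $c_0=y$ instead of returning. If this finds a small gradient, we are done. Otherwise, by (16), it finds a point satisfying (18) at level $0$, and we continue with step 3 from that point.

By the proof of Theorem 6, $O(\sqrt L)$ calls thus give either the required point or a distribution $\nu$ with

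$$\mathbb E_\nu\langle\nabla f(x),x-z\rangle+\|g\|<0,\qquad g=\mathbb E_\nu\nabla f(x).$$

In the latter case, the Minty condition implies $\langle g,z-x^\star\rangle>\|g\|$. Hence $g\ne0$, and replacing $z$ by $z-g/\|g\|$ decreases $\|z-x^\star\|^2$ by more than $1$. This can happen at most $(D/\ell)^2$ times. The total cost is $O((D/\ell)^2\sqrt{L_1\ell/\epsilon})$, as claimed. ∎

### A.4 Proofs of the lower bounds

Let $m\ge2$ be even, $K\ge1$ an integer, $\theta\ge1$, and $n=mK$. For $1\le i\le n$, set $w_i=1$ if $K$ divides $i$, and $w_i=1/K$ otherwise. For $x\in\mathbb R^n$, write

$$U_0=0,\qquad U_i=1-x_i/\sqrt{w_i},\qquad a_j=U_{jK}.$$

Define

$$h(x)=\frac K2\sum_{i=1}^n(U_i-U_{i-1})^2+\sum_{j=1}^m\phi(a_j),\qquad\phi(s)=\int_0^s\frac{t(1-t)^2}{1+t^2/\theta^2}\,dt.$$

Let $x^\star_i=\sqrt{w_i}$, so that $m\le\|x^\star\|^2\le2m$, and put $Q(x)=\langle\nabla h(x),x-x^\star\rangle$.

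**Lemma 7.** *There are constants $C_p$, depending only on $p$, such that the following hold.*

*(i) $\nabla h$ is $(4K^2+C_1\theta^2)$-Lipschitz, and $\nabla^ph$ is $C_p\theta^{3-p}$-Lipschitz for $p\ge2$.*

*(ii) If $x_i=0$ for all $i\ge t$, where $t\ge1$, then $\partial_ih(x)=0$ for all $i>t$.*

*(iii) $Q(x)\ge\max_ja_j^2/320$ and $Q(x)\ge\|x-x^\star\|^2/(1284m)$.*

*(iv) If $x_i=0$ for all $i\ge n/2$, then $Q(x)\ge1/320$, $\|x-x^\star\|^2\ge\|x^\star\|^2/2$, and $\|\nabla h(x)\|\ge10^{-6}$.*

*For $m=2$, these statements also hold for the quadratic obtained by deleting $\phi$.*

*Proof.* (i) The quadratic part has Hessian norm at most $4K/\min_iw_i\le4K^2$. With $q_i(t)=t^i/(1+t^2)$,

$$\phi'(s)=\theta q_1(s/\theta)-2\theta^2q_2(s/\theta)+\theta^3q_3(s/\theta).$$

All derivatives of positive order of $q_1,q_2,q_3$ are bounded, so $|\phi^{(p+1)}|\le C_p\theta^{3-p}$. The terms $\phi(a_j)$ act on distinct coordinates of weight one, which proves (i).

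(ii) This follows from $\phi'(1)=0$.

(iii) Let $b_j=a_j-a_{j-1}$ and $E_j=K\sum_{(j-1)K<i\le jK}(U_i-U_{i-1})^2$. Then

$$Q=\sum_jE_j+\sum_ja_j\phi'(a_j),$$

and all terms are nonnegative. The Cauchy–Schwarz inequality gives $b_j^2\le E_j$, and $(U_i-a_j)^2\le E_j$ within block $j$. Moreover,

$$s\phi'(s)\ge s^2/5\qquad\text{for }s\notin(1/2,2). \tag{20}$$

Let $S=\max_j|a_j|$. If a maximizing $a_j$ lies outside $(1/2,2)$, then $Q\ge S^2/5$. Otherwise, consider the first $j$ with $a_j\ge1/4$. If $a_j\le1/2$, then (20) gives $Q\ge1/80$. If $a_j>1/2$, then $Q\ge b_j^2\ge1/16$. Since $S<2$ in these cases, $Q\ge S^2/320$ always holds.

Each block has total weight at most $2$. Therefore

$$\|x-x^\star\|^2=\sum_iw_iU_i^2\le4mS^2+4\sum_jE_j\le1284mQ.$$

(iv) Here $a_{m-1}=a_m=1$, so the bound on $Q$ follows from (iii). The last $n/2$ coordinates carry half of the total weight, which gives the distance bound.

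For $1\le j<m$, differentiate $h$ in the direction that changes $U_i$ at rate $\max\{0,1-|i-jK|/K\}$. This direction has norm at most $\sqrt3$ in the variable $x$. If $\|\nabla h(x)\|<10^{-6}$, we obtain

$$|b_{j+1}-b_j-\phi'(a_j)|\le10^{-5}\qquad(1\le j<m). \tag{21}$$

The maximum of the $a_j$ is attained at some $1\le j<m$. There $b_{j+1}\le b_j$, so $\phi'(a_j)\le10^{-5}$. By (20), all $a_j$ are less than $2$.

Take the first $j$ with $a_j\ge1/4$. If $a_j>1/2$, then $b_j\ge1/4$. Otherwise, (20) and (21) give $b_{j+1}\ge1/25$. Thus some $k$ has $a_k>0$ and $b_k\ge1/25$.

Whenever $a_i>0$ and $b_i>0$, we have $i<m$ because $b_m=0$, and (21) gives $b_{i+1}\ge b_i-10^{-5}$. The next $1000$ increments therefore exist and are all at least $0.03$. This contradicts $a_j<2$.

Finally, if $m=2$ and $\phi$ is deleted, then $Q\ge b_1^2+b_2^2\ge S^2/2$. In (iv), inequality (21) fails because $b_2-b_1=-1$. ∎

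**Hiding the coordinates.** For a $d\times n$ matrix $O$ with orthonormal columns $o_1,\dots,o_n$, define

$$H(x)=h(O^\top x)+\tfrac12\|x-OO^\top x\|^2.$$

This function has the Lipschitz constants in Lemma 7(i), and it satisfies (2) at $Ox^\star$ with $\mu=1/(1284m)$. The three bounds in Lemma 7(iv) hold for $H$ whenever $O^\top x$ satisfies the hypothesis there.

Consider a deterministic algorithm in dimension $d=2n$. After its $t$-th query, choose $o_t$ orthogonal to all queries so far and to the earlier columns. By Lemma 7(ii), the answer depends only on $o_1,\dots,o_t$, provided that the later columns are also orthogonal to this query. After $n/2$ queries, complete $O$ in this way. Then the bounds in Lemma 7(iv) hold at each of the first $n/2$ queries.

*Proofs of Theorem 2(i) and the lower bounds in Theorems 3 and 4.* Take $\theta=1$ and

$$f(x)=\alpha H(x/\ell),\qquad\ell=D/\|x^\star\|.$$

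The minimizer of $f$ has norm $D$, and $\sqrt m\le D/\ell\le\sqrt{2m}$. For the three theorems, respectively, set

$$\alpha=10^7\epsilon,\quad10^7\mu D^2,\quad10^7\epsilon\ell,\qquad\qquad\chi_*=\chi(\epsilon),\quad\chi(\mu D^2),\quad\psi(\epsilon).$$

Lemma 7(iii) gives the required form of (2). By Lemma 7(iv), the first $n/2$ queries do not solve the problem. For Problem 2.1, take $y$ in (3) to be the minimizer.

By Lemma 7(i), there is an absolute constant $C$ such that (A1) holds if

$$C\alpha K^2\le L_1\ell^2,\qquad C\alpha\le L_2\ell^3,\qquad C\alpha\le L_3\ell^4. \tag{22}$$

With $K=1$, these conditions hold whenever $D/\ell\le c\chi_*$, for a small absolute constant $c$.

If $c\chi_*\ge2$, take the largest even $m$ with $\sqrt{2m}\le c\chi_*$, and then the largest $K$ satisfying (22). If $c\chi_*<2$, take the quadratic version with $m=2$, for which only the first condition is needed. Should no $K\ge1$ satisfy that condition, the claimed lower bound is a constant and is trivial.

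In all other cases, $D/\ell\asymp1+\chi_*$ and

$$n=mK\asymp(D/\ell)^2\sqrt{L_1\ell^2/\alpha}.$$

Substituting the three values of $\alpha$ gives the three bounds. ∎

*Proof of Theorem 2(ii).* Use the parameters chosen for part (i), and work in the units of $H$. In these units, the noise level is some $\sigma'>0$, and the queries have norm at most some $R'<\infty$. Choose $O$ uniformly at random.

For a query $x$, obtain $v$ from $O^\top x$ by replacing with zero all entries of absolute value at most $\tau$. Put

$$\tilde G(x)=O\nabla h(v)+x-Ov.$$

With probability $q=1/(10n)$, the oracle returns $\tilde G(x)+(\nabla H(x)-\tilde G(x))/q$. Otherwise it returns $\tilde G(x)$. This oracle is unbiased, and its variance is at most $(1+\operatorname{Lip}\nabla h)^2n\tau^2/q$. Choose $\tau\in(0,1/2]$ so that this is at most $\sigma'^2$.

Consider an idealized run in which the $t$-th answer is always $\tilde G$, computed with the entries $v_i$, $i\ge t$, also set to zero. By Lemma 7(ii), its $t$-th query $x_t$ depends only on the algorithm's random seed and on $o_1,\dots,o_{t-1}$. Hence

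$$\mathbb E\langle o_i,x_t\rangle^2\le R'^2/(d-n)\qquad(i\ge t).$$

For large $d$, with probability at least $0.9$, we have $|\langle o_i,x_t\rangle|\le\tau$ for all $t\le n/2$ and $i\ge t$. Also, with probability at least $0.9$, the rare oracle answer does not occur in the first $n/2$ calls. On the intersection of these events, the real and idealized runs coincide.

Every query then has $a_m\ge1/2$. By Lemma 7(iii), every distribution on the queries has $V_D\ge\alpha/1280>\epsilon$ in the original units. Averaging over $O$ gives a fixed instance on which $n/2$ calls fail with probability at least $0.8$. This proves the bound $\Omega(N(\epsilon))$.

For the noise term, take $d=1$ and $f_\pm(x)=\pm2\epsilon x/D$, with additive Gaussian noise of variance $\sigma^2$. The inequality $V_D(\nu)\le\epsilon$ forces $\pm\mathbb E_\nu x<0$. A successful algorithm therefore identifies the sign with probability at least $3/4$.

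After $k$ calls, the Kullback–Leibler divergence between the two experiments is at most $8k\epsilon^2/(\sigma^2D^2)$. Pinsker's inequality gives $k\ge\sigma^2D^2/(16\epsilon^2)$. The larger of the two lower bounds is at least half of their sum. ∎

*Proof of Proposition 5.* Keep $\ell=D/\|x^\star\|$, and take $\theta=K=\lceil\sqrt m\rceil$ and $\alpha=cm^{-2}$. By Lemma 7(i), for each $p\le q$ the Lipschitz constant of $\nabla^pf$ is

$$O\big(\alpha\ell^{-p-1}K^{3-p}\big)=O(c),$$

with a constant depending only on $p$ and $D$. A sufficiently small $c$ therefore meets all the smoothness requirements, uniformly in $m$.

The preceding arguments give a lower bound of order $n\asymp m^{3/2}$. They apply with $\epsilon\asymp m^{-2}$ in Theorem 2, with $\mu\asymp m^{-2}$ in Theorem 3, and with $\epsilon\asymp m^{-3/2}$ in Theorem 4. Eliminating $m$ proves the proposition. ∎
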